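\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FS}{\texttt{FedSKETCH}}
\newcommand{\PX}{\texttt{PRIVIX}}
\newcommand{\HX}{\texttt{HEAPRIX}}
\newcommand{\topic}[1]{\vspace{0.1in}\noindent\textbf{#1}}

\begin{document}

\title{A Short Convergence Proof for \FS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local updates and count sketches are the two devices by which \FS{} reduces communication in federated learning. We give a short, self-contained proof of its convergence theorem for nonconvex, Polyak--\L{}ojasiewicz and convex objectives. One moment estimate controls both the local and the global iterates, and one inequality then yields all three cases. The proof uses no concentration bound, heavy-hitter guarantee, separate drift lemma or regularization. It also removes the failure probability and improves the convex rate. The printed theorem needs two qualifications, concerning independent hashing and the constant in the nonconvex round count. We prove that it is false without them.
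\end{abstract}

\section{Introduction}

In federated learning, many devices train a common model through a server, and communication is often the dominant cost. One remedy is to take several local steps between messages~\cite{stich}. Another is to shorten each message with a count sketch~\cite{ccf,ivkin,li}. Haddadpour, Karimi, Li and Li~\cite{fs} combine the two in \FS{}, with a choice of two decoders, \PX{} and \HX{}. Their main theorem~\cite[Theorem~2]{fs} bounds the numbers of rounds and local steps that suffice when all devices have the same data distribution. That theorem is our subject. We do not treat privacy or the companion algorithm \texttt{FedSKETCHGATE}.

The original proof has three layers. It first imports high-probability guarantees for the sketches. It then follows the analysis of \texttt{FedCOM}~\cite{fedcom}, with separate lemmas for the second moment of the update, its inner product with the gradient, and the local drift. Finally, it handles convex objectives by running the method on a regularized function.

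Our starting point is that the theorem assumes a large global learning rate. The mean-square bound on the global step is then already a bound on the distance travelled by every local iterate. So, on average, a round is one gradient step, with the gradient evaluated at a random point that obeys the same distance bound as the step itself.

Our contributions are the following.
\begin{itemize}
\item We show in a few lines that both decoders are unbiased and have the required variance, for any number of rows and with no failure event (Lemma~\ref{lem:sketch}).

\item We derive all three cases from a single one-round inequality (Lemma~\ref{lem:round}), with the stepsizes of~\cite{fs}. In the convex case we bound the last iterate of the unmodified algorithm and save a factor $\log(1/\epsilon)$.

\item We determine how the printed statement must be read. First, its rates divide the compression noise by the number of devices. This needs independent hashing across devices, which the original proof uses, although averaging the tables requires shared hashing. Second, the constant in the nonconvex bound $R=O(1/\epsilon)$ must depend on the compression. We prove rates for both kinds of hashing (Theorem~\ref{thm:main}) and show that neither qualification can be dropped (Proposition~\ref{prop:lower}).
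\end{itemize}

\section{Related Work}

\topic{Local SGD with Two Learning Rates:}
The closest proofs are those of~\cite{fs,fedcom} and the analysis of federated averaging by Karimireddy et al.~\cite{scaffold}. From the former we take the polarization identity and the use of its negative gradient term to cancel second-order terms. From the latter we take the threshold $\gamma\ge\sqrt{k}$ for the global learning rate and the idea of a three-point convexity inequality. Khaled et al.~\cite{khaled} cover a wider range of learning rates, for averaged iterates on convex problems without compression. Our passage from the average to the last iterate is the textbook monotonicity argument for gradient descent; see~\cite{taylor} for stochastic versions based on potentials.

\topic{Sketches as Compressors:}
The count sketch is due to~\cite{ccf}, and \PX{} comes from~\cite{li}. \HX{} applies the induced compressor of~\cite{horvath} to the heavy-hitter routine of~\cite{ivkin}. The two facts about medians that we use, symmetry and a counting bound, appear in~\cite{minton}. Finer moment bounds are in~\cite{larsen}. Song et al.~\cite{song} analyze local steps with a shared sketch and a linear decoder, and obtain the same kind of slowdown as we do for shared hashing.

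\topic{Lower Bounds:}
Unbiased compression is known to cost rounds in the worst case~\cite{huang,he}. We need such a statement for these particular sketches and for identical data. We obtain it from the standard argument of conditioning a Gaussian vector on linear measurements.

\vspace{0.1in}
Sections~\ref{sec:problem}--\ref{sec:alg} describe the problem, the compressors and the algorithm. Section~\ref{sec:conv} states the results. The whole convergence proof consists of Lemma~\ref{lem:sketch} and Appendix~\ref{app:main}. Appendix~\ref{app:lower} proves the lower bound.

\topic{Notation:}
We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. There are $R$ rounds. In each, $k$ sampled devices take $\tau$ local steps. All three numbers are positive integers.

\section{Problem Setting}\label{sec:problem}

The goal is to minimize a function $f:\R^d\to\R$, the expected loss under the data distribution common to all devices. Every device can compute stochastic gradients of $f$ from fresh mini-batches. Given the starting point $x^{(0)}$, put
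\[
f^*=\inf f,\qquad F=f(x^{(0)})-f^*,\qquad D=\|x^{(0)}-x^*\|,
\]
where $x^*$ is a minimizer. A minimizer is needed only in the convex case.

\section{Count Sketch as an Unbiased Compressor}\label{sec:sketch}

A count sketch has $t$ rows and $m$ columns. Row $u$ uses a random map $h_u:[d]\to[m]$ with $\Pr[h_u(i)=h_u(i')]\le 1/m$ for $i\ne i'$, and uniform signs $s_u(i)\in\{\pm1\}$. The signs are independent of one another and of the maps. The table of $v\in\R^d$ is
\[
\mathbf S(v)[u,b]=\sum_{i:\,h_u(i)=b}s_u(i)\,v_i .
\]
The two compressors are as follows.
\begin{itemize}
\item $\PX(v)_i$ is the median over $u\in[t]$ of $s_u(i)\,\mathbf S(v)[u,h_u(i)]$. For even $t$ we take the midpoint of the two central values.
\item \HX{} uses a first table to select a set $T$ of at most $m$ coordinates, by the \texttt{HEAVYMIX} rule of~\cite{fs}, and reads their exact values. With $v_T$ the vector $v$ set to zero outside $T$, it returns $v_T+\PX(v-v_T)$, using a fresh table for the residual. The selection rule plays no role below.
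\end{itemize}

\begin{lemma}\label{lem:sketch}
Let $C$ be \PX{} or \HX{}, with any $t\ge1$, and let $\omega\ge 2d/m$. Then for all $v\in\R^d$,
\begin{equation}\label{eq:comp}
\E\, C(v)=v,\qquad \E\|C(v)-v\|^2\le\omega\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The error of \PX{} in coordinate $i$ is the median $e$ of the numbers
\[
e_u=s_u(i)\sum_{i'\ne i:\ h_u(i')=h_u(i)}s_u(i')\,v_{i'},\qquad u\in[t].
\]
Flipping $s_1(i),\dots,s_t(i)$ preserves the distribution of the sketch and negates $e$, so $\E e=0$. At least half of the $e_u$ satisfy $|e_u|\ge|e|$, so $e^2\le\frac2t\sum_u e_u^2$. The signs cancel the cross terms in $\E e_u^2$, which gives $\E e_u^2\le\|v\|^2/m$. Summing over $i$ proves~\eqref{eq:comp}. For \HX{}, condition on $T$, apply this result to $v-v_T$, and use $\|v-v_T\|\le\|v\|$.
\end{proof}

The width in~\cite{fs} is $m=O(e/\mu^2)\le d$ for a parameter $\mu$. We fix the unspecified constant by taking $3/\mu^2\le m\le d$. Then $2d/m\le 3d/m-1\le\mu^2d-1$, so Lemma~\ref{lem:sketch} gives the values used there:
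\begin{equation}\label{eq:omega}
\omega=\mu^2d\ \text{ for \PX},\qquad \omega=\mu^2d-1\ \text{ for \HX}.
\end{equation}

\begin{remark}
The rest of the proof uses only~\eqref{eq:comp}, which is the compression assumption in the appendix of~\cite{fs}. We specify independent signs and a fresh residual table so that it can be verified. Pairwise independent signs, as described in~\cite{fs}, do not suffice. For example, take $m=1$, $v=(1,1,1,1)$, and signs that are uniform in each row subject to having product $1$. Then $e_u$ is $3$ with probability $1/4$ and $-1$ otherwise, and the median of three independent rows has mean $-3/8$.
\end{remark}

\section{Algorithm for the Homogeneous Setting}\label{sec:alg}

\FS{} has a local learning rate $\eta>0$ and a global learning rate $\gamma>0$. In round $r$, each sampled device $j\in[k]$ starts at $y_{j,0}=x^{(r)}$ and computes
\[
y_{j,\ell+1}=y_{j,\ell}-\eta\,\tilde g_{j,\ell}\quad(0\le\ell<\tau),\qquad \Delta_j=x^{(r)}-y_{j,\tau},
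\]
where $\tilde g_{j,\ell}$ is a stochastic gradient at $y_{j,\ell}$. As in the analysis of~\cite{fs}, the $k$ runs are independent given $x^{(r)}$, even if a device is drawn twice. The new model is $x^{(r+1)}=x^{(r)}-\gamma\Phi$, where $\Phi$ is formed with fresh hash functions by one of two rules:
\begin{align}
\Phi&=\frac1k\sum_{j=1}^k C_j(\Delta_j) &&\text{(independent compressors $C_1,\dots,C_k$)},\tag{I}\label{eq:I}\\
\Phi&=C\Big(\frac1k\sum_{j=1}^k\Delta_j\Big) &&\text{(shared hash functions)}.\tag{S}\label{eq:S}
\end{align}

\begin{remark}
Both rules occur in~\cite{fs}. Rule~\eqref{eq:I} is the recursion analyzed there: the proof of its Lemma~4 adds the compression variances of the $k$ devices. Rule~\eqref{eq:S} results from averaging the tables before decoding, as its Algorithm~5 does. Under~\eqref{eq:S} the broadcast is as short as an upload. Under~\eqref{eq:I} the server must send all $k$ messages or their decoded average.
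\end{remark}

To treat the two rules together, define
\begin{equation}\label{eq:A}
A=\begin{cases}1+\omega/k&\text{under \eqref{eq:I}},\\ 1+\omega&\text{under \eqref{eq:S}}.\end{cases}
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $f^*>-\infty$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
Given the past, a stochastic gradient $\tilde g$ at $y$ satisfies $\E\tilde g=\nabla f(y)$ and $\E\|\tilde g-\nabla f(y)\|^2\le\sigma^2$.
\end{assumption}

We say that $f$ satisfies the Polyak--\L{}ojasiewicz (PL) condition with constant $\lambda\in(0,L]$ if $\frac12\|\nabla f(x)\|^2\ge\lambda(f(x)-f^*)$ for all $x$. We then write $\kappa=L/\lambda$. This condition holds for every $\lambda$-strongly convex function.

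\subsection{Convergence of \FS}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold. Run \FS{} with any compressor satisfying~\eqref{eq:comp}, in particular with \PX{} or \HX{} and $\omega$ as in~\eqref{eq:omega}. Let
\[
\gamma\ge\sqrt k,\qquad \eta=\frac1{2LA\tau\gamma},\qquad \bar\sigma^2=\frac{(1+\omega)\sigma^2}{kA}.
\]
Then the following hold for every $\epsilon>0$.
\begin{itemize}
\item \textbf{Nonconvex:} We have $\frac1R\sum_{r<R}\E\|\nabla f(x^{(r)})\|^2\le\epsilon$ if
\[
R\ge\frac{8LAF}{\epsilon},\qquad \tau\ge\frac{6\bar\sigma^2}{\epsilon}.
\]
The same conclusion holds for the stepsize $\eta=\frac1{L\gamma}\sqrt{\frac{k}{R\tau A}}$ if $\tau\ge\frac{LF+3k\bar\sigma^2}{k\epsilon}$ and $R\ge4Ak\tau$.

\item \textbf{PL or strongly convex:} We have $\E f(x^{(R)})-f^*\le\epsilon$ if
\[
R\ge2A\kappa\log\frac{2F}{\epsilon},\qquad \tau\ge\frac{3\bar\sigma^2}{\lambda\epsilon}.
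\]

\item \textbf{Convex:} For $\epsilon\le LD^2$, we have $\E f(x^{(R)})-f^*\le\epsilon$ if
\[
R=\Big\lceil\frac{2LAD^2}{\epsilon}\Big\rceil,\qquad \tau\ge\frac{8\bar\sigma^2D^2}{\epsilon^2}.
\]
For larger $\epsilon$, the starting point already has error at most $\epsilon$.
\end{itemize}
\end{theorem}

Under rule~\eqref{eq:I}, this gives all six cases of~\cite[Theorem~2]{fs} with the stepsizes prescribed there; the second nonconvex stepsize is theirs. Table~\ref{tab} compares the bounds. Our condition on $\gamma$ is weaker than their $\gamma\ge k$.

The statement in~\cite{fs} holds ``with probability $1-\delta$'', where $\delta$ accounts for failure of~\eqref{eq:comp}. The quantities its proof bounds are expectations, also in the nonconvex case, where the expectation sign is omitted. Lemma~\ref{lem:sketch} has no failure event and allows any $t$, including their $t=O(\log(dR/\delta))$.

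\begin{table}[h]
\centering
\caption{Bounds under rule~\eqref{eq:I}, with $A=1+\omega/k$. We omit rounding and factors depending only on $L,\lambda,\sigma,F,D$. Since $1\le A\le1+\omega$, our $\tau$ is never larger. The constant in the entry marked $\dagger$ must depend on the compression, by Proposition~\ref{prop:lower}.}\label{tab}
\vspace{4pt}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{\cite[Theorem 2]{fs}}&\multicolumn{2}{c}{Theorem~\ref{thm:main}}\\
Objective&$R$&$\tau$&$R$&$\tau$\\
\midrule
Nonconvex, stepsize of~\cite{fs}&$\frac1\epsilon\ \dagger$&$\frac{1+\omega}{k\epsilon}$&$\frac{1+\omega}\epsilon$&$\frac{1+\omega}{kA\epsilon}$\\
Nonconvex, $\eta=1/(2LA\tau\gamma)$&--&--&$\frac A\epsilon$&$\frac{1+\omega}{kA\epsilon}$\\
PL or strongly convex&$A\kappa\log\frac1\epsilon$&$\frac{1+\omega}{kA\epsilon}$&$A\kappa\log\frac1\epsilon$&$\frac{1+\omega}{kA\epsilon}$\\
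Convex&$\frac A\epsilon\log\frac1\epsilon$&$\frac{(1+\omega)^2}{kA^2\epsilon^2}$&$\frac A\epsilon$&$\frac{1+\omega}{kA\epsilon^2}$\\
\bottomrule
\end{tabular}
\end{table}

Each use of either compressor involves at most $B=2mt+m$ numbers. Taking $t=1$ and $\omega=2d/m$ in Theorem~\ref{thm:main} gives the following.

\begin{corollary}[Total communication cost]
In the nonconvex case, the upload per worker is $RB=O((m+d/k)/\epsilon)$ numbers under~\eqref{eq:I}, and $RB=O(d/\epsilon)$ under~\eqref{eq:S}.
\end{corollary}

\subsection{Necessity of the Two Qualifications}

The next result is not used in the proof of Theorem~\ref{thm:main}. It shows that the stronger readings of the printed statement are false.

\begin{proposition}\label{prop:lower}
Let $d\ge136$, and fix $\eta,\gamma,\tau$ and either compressor. Suppose that $R\le d/(2kB)$ under~\eqref{eq:I}, or $R\le d/(2B)$ under~\eqref{eq:S}. Run \FS{} from $x^{(0)}=0$ on $f(x)=\frac12\|x-z\|^2$ with exact gradients. For each of the quantities
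\[
\frac1R\sum_{r<R}\|\nabla f(x^{(r)})\|^2\qquad\text{and}\qquad 2\big(f(x^{(R)})-f^*\big),
\]
there is a $z$ with $\|z\|^2\le2$ for which it is at least $1/4$ with probability at least $1/4$.
\end{proposition}

These instances have $L=\lambda=1$, $\sigma=0$, $F\le1$ and $D^2\le2$. Fix $\mu=1$, $m=3$, $\epsilon=1/100$ and $\delta=1/10$, take $t=O(\log(dR/\delta))$, and let $d$ grow. Any bounded $R$ eventually satisfies the hypothesis for $k=1$, and for every $k$ under~\eqref{eq:S}. The expected error then exceeds $\epsilon$, even after an event of probability $\delta$ is discarded. This has two consequences.
\begin{itemize}
\item Take $k=1$, so that the two rules coincide. Then the nonconvex bound $R=O(1/\epsilon)$ cannot have a constant independent of $\omega$.
\item Take $k=d$, so that $1+\omega/k\le2$. Then round counts with the factor $1+\omega/k$ fail under~\eqref{eq:S} in all three cases.
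\end{itemize}
More generally, with $\omega=2d/m$, the proposition shows that at constant accuracy the factor $A$ is necessary under both rules, up to a factor $O(t)$.

\subsection{Comparison with Prior Proofs}

\topic{Comparison with~\cite{fs,fedcom}.}
Lemma~\ref{lem:sketch} replaces three imported results: the tail bound for the median, the heavy-hitter guarantee and the induced-compressor lemma. No union bound over coordinates or rounds remains. Lemma~\ref{lem:round} replaces Lemmas~4--6 of~\cite{fs} and the computation that combines them. Drift is handled by the single line~\eqref{eq:local}, so there is no drift term to track and no quadratic stepsize condition to solve. The convex case reuses Lemma~\ref{lem:round} in place of a reduction to a different objective. In exchange, we say nothing about $\gamma<\sqrt k$, which lies outside the theorem.

\topic{Comparison with~\cite{scaffold,khaled,song}.}
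These analyses estimate the local drift separately and carry it as an additional error term. The first two have no compression, and the third uses a linear decoder with shared randomness. None of them states the bounds of Theorem~\ref{thm:main}.

\section{Conclusion}

The convergence of \FS{} follows from two moments of the sketch and one inequality for a round. With independent hashing we recover the PL rate of~\cite{fs}, improve its convex rate, and obtain its nonconvex rate with the unavoidable dependence on compression made explicit. With shared hashing the same proof applies, and the factor $1+\omega/k$ becomes $1+\omega$.

\appendix
\vspace{0.2in}
\noindent\textbf{\LARGE Appendix}

\paragraph{Notation.}
We write
\[
\alpha=\eta\gamma\tau,\qquad N=\frac{3LA\alpha\bar\sigma^2}{\tau},\qquad F_r=\E f(x^{(r)})-f^* .
\]
The stepsize $\eta=1/(2LA\tau\gamma)$ corresponds to $\alpha=1/(2LA)$ and $N=3\bar\sigma^2/(2\tau)$. Since $\nabla f$ grows at most linearly, all iterates have finite second moments, by induction. Hence all expectations below are finite.

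\section{Proof of the Main Theorem}\label{app:main}

\begin{lemma}[One round]\label{lem:round}
Assume~\eqref{eq:comp} and Assumptions~\ref{as:smooth} and~\ref{as:var}, and let $\gamma\ge\sqrt k$ and $\alpha\le1/(2LA)$. Let $V$ be an $L$-smooth function and $P$ a function such that, for all $x,y\in\R^d$,
\begin{equation}\label{eq:three}
\langle\nabla V(x),\nabla f(y)\rangle\ \ge\ P(x)+\tfrac12\|\nabla f(y)\|^2-\tfrac{L^2}{2}\|y-x\|^2 .
\end{equation}
Then
\[
\E\big[V(x^{(r+1)})\mid x^{(r)}\big]\le V(x^{(r)})-\alpha P(x^{(r)})+\alpha N .
\]
\end{lemma}

\begin{proof}
Condition on $x=x^{(r)}$ and write $x^+=x^{(r+1)}$. Let $Y$ be chosen uniformly from $y_{1,0},\dots,y_{1,\tau-1}$, and put $G=\E\|\nabla f(Y)\|^2$. The local runs have the same law and the compressor is unbiased, so
\begin{equation}\label{eq:mean}
\E x^+=x-\alpha\,\E\nabla f(Y).
\end{equation}

For $n\in[k]$ and $\ell\le\tau$, split $\frac1n\sum_{j\le n}(x-y_{j,\ell})=\frac\eta n\sum_{j\le n}\sum_{s<\ell}\tilde g_{j,s}$ into true gradients and noise. By Cauchy--Schwarz, the gradient part has second moment at most $\eta^2\tau^2G$. The noise terms are martingale differences, so the noise part has second moment at most $\eta^2\tau\sigma^2/n$. The inequality $\|a+b\|^2\le\frac43\|a\|^2+4\|b\|^2$ gives
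\begin{equation}\label{eq:M}
\E\Big\|\frac1n\sum_{j\le n}(x-y_{j,\ell})\Big\|^2\le M_n:=4\eta^2\tau^2\Big(\frac G3+\frac{\sigma^2}{n\tau}\Big).
\end{equation}
Given the local runs, the compression errors are centered, and under~\eqref{eq:I} they are independent. So $\E\|\Phi\|^2$ is at most $M_k+\frac\omega kM_1$ under~\eqref{eq:I}, and at most $M_k+\omega M_k$ under~\eqref{eq:S}. After multiplication by $\gamma^2$, both bounds read
\begin{equation}\label{eq:global}
\E\|x^+-x\|^2\le\rho:=4A\alpha^2\Big(\frac G3+\frac{\bar\sigma^2}{\tau}\Big).
\end{equation}
Because $\gamma^2\ge k$, the same bound holds for $Y$:
\begin{equation}\label{eq:local}
\E\|Y-x\|^2\le M_1\le kM_k\le\gamma^2M_k\le\rho .
\end{equation}
Now apply the smoothness of $V$ with~\eqref{eq:mean} and~\eqref{eq:global}, and then~\eqref{eq:three} with~\eqref{eq:local}:
\begin{align*}
\E V(x^+)&\le V(x)-\alpha\,\E\langle\nabla V(x),\nabla f(Y)\rangle+\tfrac L2\rho\\
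&\le V(x)-\alpha P(x)-\tfrac\alpha2G+\tfrac L2(1+L\alpha)\rho .
\end{align*}
Since $L\alpha\le LA\alpha\le\frac12$, the last term is at most $\frac{3L}4\rho=LA\alpha^2G+\alpha N\le\frac\alpha2G+\alpha N$.
\end{proof}

\subsection{The nonconvex setting}

Take $V=f$ and $P=\frac12\|\nabla f\|^2$. Condition~\eqref{eq:three} follows from $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and Assumption~\ref{as:smooth}. Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:descent}
F_{r+1}\le F_r-\tfrac\alpha2\,\E\|\nabla f(x^{(r)})\|^2+\alpha N .
\end{equation}
Summing over $r$,
\[
\frac1R\sum_{r<R}\E\|\nabla f(x^{(r)})\|^2\le\frac{2F}{\alpha R}+2N .
\]
For $\alpha=1/(2LA)$, the right side is $4LAF/R+3\bar\sigma^2/\tau\le\epsilon$. For the second stepsize, $\alpha=\frac1L\sqrt{k\tau/(RA)}$, which is at most $1/(2LA)$ because $R\ge4Ak\tau$. The right side is then
\[
(2LF+6k\bar\sigma^2)\sqrt{\frac{A}{k\tau R}}\le\frac{LF+3k\bar\sigma^2}{k\tau}\le\epsilon .
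\]

\subsection{The PL or strongly convex setting}

The PL condition turns~\eqref{eq:descent} into $F_{r+1}\le(1-\alpha\lambda)F_r+\alpha N$, where $\alpha\lambda=1/(2A\kappa)\le\frac12$. Therefore
\[
F_R\le(1-\alpha\lambda)^RF+\frac N\lambda\le e^{-R/(2A\kappa)}F+\frac{3\bar\sigma^2}{2\lambda\tau}\le\epsilon .
\]

\subsection{The general convex setting}

Take $V(x)=\frac L2\|x-x^*\|^2$ and $P=L(f-f^*)$. To check~\eqref{eq:three}, put $g=\nabla f(y)$ and $w=x^*+g/L$. Then
\[
f(x)-f^*-\frac{\|g\|^2}{2L}\ \le\ f(x)-f(w)\ \le\ \langle g,x-w\rangle+\frac L2\|x-y\|^2 .
\]
The first inequality is smoothness at $x^*$. The second expands around $y$, bounding $f(x)$ above by smoothness and $f(w)$ below by convexity. Substituting $w$ and multiplying by $L$ gives~\eqref{eq:three}.

Summing Lemma~\ref{lem:round} over the rounds now yields $\frac1R\sum_{r<R}F_r\le\frac{D^2}{2\alpha R}+\frac NL$. By~\eqref{eq:descent}, $F_R\le F_r+\alpha NR$ for every $r<R$. Hence
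\[
F_R\le\frac{D^2}{2\alpha R}+\frac NL+\alpha NR=\frac{LAD^2}{R}+\frac{3\bar\sigma^2}{4L\tau}\Big(2+\frac RA\Big).
\]
With $R=\lceil2LAD^2/\epsilon\rceil$, the first term is at most $\epsilon/2$. For $\epsilon\le LD^2$ we have $2+R/A\le5LD^2/\epsilon$, so the second term is at most $15\bar\sigma^2D^2/(4\tau\epsilon)\le\epsilon/2$. For $\epsilon>LD^2$, smoothness gives $F\le LD^2/2<\epsilon$. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Draw $z\sim\mathcal N(0,I_d/d)$ and condition on the algorithm's random choices. In round $r$, every local update equals $c\,(x^{(r)}-z)$ with $c=1-(1-\eta)^\tau$. Each table entry or exact coordinate read by a compressor is therefore an affine measurement of $z$, chosen on the basis of earlier measurements. By hypothesis there are at most $d/2$ measurements, and they determine $x^{(0)},\dots,x^{(R)}$.

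Conditioning an isotropic Gaussian on one affine measurement leaves an isotropic Gaussian, with the same variance per direction, on an affine subspace of dimension at most one lower. By induction, given all the measurements, $z=\bar z+\xi$, where $\bar z$ is fixed and $\xi$ is a centered Gaussian with variance $1/d$ per direction on a subspace of dimension at least $d/2$.

Let $\hat x$ be $\frac1R\sum_{r<R}x^{(r)}$ for the first quantity in the proposition, and $x^{(R)}$ for the second. In either case the quantity is at least $\|z-\hat x\|^2$, by convexity of the squared norm. By symmetry of $\xi$, with probability at least $1/2$ we have $\langle\xi,\bar z-\hat x\rangle\ge0$, and then $\|z-\hat x\|^2\ge\|\xi\|^2$.

Given the measurements, $\|\xi\|^2$ has mean at least $1/2$ and variance at most $2/d$. Also, $\|z\|^2$ has mean $1$ and variance $2/d$. Chebyshev's inequality gives
\[
\Pr\big[\|\xi\|^2<\tfrac14\big]\le\frac{32}d,\qquad \Pr\big[\|z\|^2>2\big]\le\frac2d .
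\]
So, with probability at least $\frac12-\frac{34}d\ge\frac14$ over $z$ and the algorithm, we have both $\|z\|^2\le2$ and $\|z-\hat x\|^2\ge\frac14$. By averaging, some fixed $z$ with $\|z\|^2\le2$ has the stated property.\qed

\end{document}
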